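# Repeated Backcasting: Worst-Case Optimal Energy for Dense Hierarchical Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fusion center can save energy in a sensor network by sending information back to the sensors. This paper determines how much each such "backcast" is worth for the hardest class of fields of a given entropy. The network has $n$ sensors on a lattice, each taking at most one noisy reading, and communicates over the quadtree of clusterheads. The fields are bounded but need not be smooth. Suppose that they can be described with $H$ bits, to an accuracy slightly finer than the target mean squared error $D$. If $D$ is small and the network is dense, $n\ge (H/D)^4$, then $r$ backcasts and
$$\sqrt n\left(\sqrt{H/D}+H\,D^{-1/(2^{r+2}-2)}\right)$$
bit-hops suffice, up to logarithmic factors. When $H$ is at least of order $\log^3(1/D)$, there is a class on which every hierarchical protocol needs this much, again up to logarithmic factors, for all $r\le\log(H/D)$. The exponent thus falls as $1/2,\ 1/6,\ 1/14,\dots$, and its effect vanishes after $\log\log(1/D)$ backcasts. For sufficiently accurate sensors, the same law holds down to about $H/D$ sensors.

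## 1 The Value of Feedback

Willett, Martin and Nowak [1] argued that two-way communication changes the trade-off between accuracy and energy in a sensor network. In their method, a preview of the field is sent to the fusion center, which then backcasts instructions for a refinement. For piecewise smooth fields, this lowers the energy of the one-way estimator of [2] from order $n$ to order $n^{3/4}$. They suggested that the idea should apply far more widely.

That result compares two particular methods on one class of fields, and it leaves three questions open. Does feedback outperform *every* one-way method? Does the benefit depend on spatial smoothness? Is there anything to gain from a second or third backcast?

This paper answers these questions for the hierarchical architecture of [1], when the network is dense or its sensors are accurate. Let $H$ be the number of bits needed to describe a field, and let $D$ be the target mean squared error (MSE). An observer who saw the whole field could deliver its description for about $H\sqrt n$ bit-hops. Suppose, for simplicity, that $H\ge 1/D$. For the hardest class, a one-way protocol pays $D^{-1/2}$ times as much as this observer. With one backcast the optimal penalty is $D^{-1/6}$, and with two it is $D^{-1/14}$. After $\log\log(1/D)$ backcasts only logarithmic factors remain, whatever the class.

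The penalty arises because a small region may hold a large part of the field's description without its clusterhead being able to tell. A one-way protocol must then give every such region a large bit budget. With feedback, the fusion center can name the regions whose budgets were too small. A suitable rule for raising those budgets makes the unresolved area shrink doubly exponentially.

## 2 Energy and Accuracy for a Class of Fields

Let $n$ be a power of four, and place $n$ sensors on a square lattice. A field is a vector $f\in[0,1]^n$, and $\|f\|_n^2=n^{-1}\sum_i f_i^2$. If sensor $i$ is activated, it obtains the single reading $x_i=f_i+\sigma z_i$. The $z_i$ are independent standard Gaussians and $0\le\sigma\le1$.

Every dyadic square has a clusterhead, which is linked to the clusterhead of its parent square. Readings enter only at the squares of side one. A bit sent in either direction on the link above a square costs the sidelength of that square, measured in hops. The root is linked to the fusion center at a cost of $\sqrt n$ per bit. An activation costs one unit. Computation is free, and the nodes share random numbers. Up to constants this is the accounting of [1], with the energy per bit-hop as the unit.

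A *protocol with $r$ backcasts* consists of $r+1$ upward sweeps, separated by $r$ downward sweeps. In an upward sweep, each node hears from its children and then sends a binary string to its parent. A downward sweep, or backcast, runs the other way from the fusion center. Strings may be empty. Messages and activations may depend arbitrarily on all that a node knows. The fusion center finally outputs an estimate $\widehat f$.

For a class $\mathcal F$ of fields, define
$$\mathcal E_r(\mathcal F,D)=\inf\ \sup_{f\in\mathcal F}\ \mathbb E_f[\text{energy}],$$
where the infimum is over protocols with $r$ backcasts that satisfy $\mathbb E_f\|\widehat f-f\|_n^2\le D$ for all $f\in\mathcal F$. The entropy $H_{\mathcal F}(\epsilon)$ is the logarithm of the least number of fields needed to approximate every member of $\mathcal F$ to squared distance $\epsilon$.

Logarithms are to base two unless written $\ln$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Throughout, $H\ge1$ and $0<D\le D_0$, where $D_0$ is a small absolute constant. Put $\Lambda=\log(H/D)$. The upper bounds require one of two conditions:
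$$\text{dense: } n\ge (H/D)^4, \qquad\text{or}\qquad \text{low noise: } \sigma^2\le D/\Lambda \ \text{ and }\ n\ge C\Lambda^4H/D. \tag{1}$$

Several lines of earlier work are close to this problem. Castro, Willett and Nowak [3] studied the number of adaptive measurements needed for smooth and piecewise constant fields. Networked Slepian–Wolf coding [4] minimizes the transport cost of lossless gathering over many independent snapshots. Adler [5] used feedback to collect a single correlated snapshot, and [6] proved lower bounds on rounds in that setting. Distributed learning protocols [7] use interaction to bring the total communication near the dimension of a concept class. The models in [5–7] count bits, whereas the exponents found here come from the distances the bits travel. A count of $\log\log$ rounds also appears in adaptive sparse recovery [8], where the resource is the number of linear measurements. To our knowledge, the trade-off between bit-hops, accuracy and backcasts has not been determined before.

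## 3 Hierarchical Random Projections

The estimator in [1, 2] lets each clusterhead summarize its square by a local fit. For a general class this may save nothing, since the restriction of a field to a small square can be as complex as the whole field. We use random projections instead, as in compressive data gathering [9] and its hierarchical versions [10].

Give each square $s$ an integer *budget* $k_s$. Its clusterhead multiplies the numbers received from its children by a Gaussian matrix with $k_s$ rows and forwards the result. Compressive gathering takes $k_s$ to be about $H$, or the number of measurements in $s$ if that is smaller. This essentially gives our upper bound for $r=0$.

We need to know what happens when most budgets are much smaller. Appendix B shows that a single sweep still produces two things:

1. a field from the model that fits the data outside a collection of disjoint squares;
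2. the list of those squares, *whose budgets add up to at most about $H$*.

Thus the fusion center learns where the sweep failed. Moreover, the sweep can fail only on squares that were given little budget in total.

## 4 Repeated Backcasting

The method is described here, and the proofs are in the Appendix. Define
$$\kappa_r=\frac1{2^{r+2}-2},\qquad \Psi_r=\sqrt n\left(\sqrt{H/D}+H D^{-\kappa_r}\right). \tag{2}$$

**Preview:** The lattice is divided into about $H/D$ subsquares, and a random sensor in each is designated a *site*. Each site is assigned an approximate value of the field. Under low noise this is its own reading. In a dense network it comes from a least-squares fit to a small patch of nearby readings. The fit uses only the entropy of the class, so no smoothness is needed. These values are formed at the start of the first upward sweep.

**Refinement:** Every dyadic square made of subsquares carries a weight, initially one. Apart from a small minimum, the budget of a square is proportional to the normalized weight it contains at all scales, divided by its sidelength. After each sweep, the fusion center accepts the fit outside the squares on which the sweep failed, and backcasts the names of those squares. All weights inside a failed square of side $\ell$ are multiplied by $\lambda/\ell$, where $\lambda$ is a design parameter. Small squares, whose links are cheap, receive the largest increases. After the last sweep, the fusion center outputs the model field closest to the accepted values.

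**Theorem 1:** *Let $\mathcal F$ be any class of fields with $H_{\mathcal F}(D/\Lambda)\le H$, and assume one of the conditions in (1). Then, for every $r\ge0$,*
$$\mathcal E_r(\mathcal F,D)\le C\Lambda^{C}\,\Psi_r .$$

No protocol on the hierarchy improves on this in general. This includes nonlinear protocols, protocols that activate sensors adaptively, and protocols in which every node knows the class.

**Theorem 2:** *Let $H\ge C\log^3(1/D)$ and $n\ge H/D$. There is a class $\mathcal F$ of at most $2^H$ binary fields such that, for every $\sigma\ge0$ and every $0\le r\le\Lambda$,*
$$\mathcal E_r(\mathcal F,D)\ge c\Lambda^{-C}\,\Psi_r .$$

A class with at most $2^H$ members satisfies the entropy condition of Theorem 1. Under the combined assumptions, $\Psi_r$ is therefore the worst-case optimal energy up to logarithmic factors. Its first term is the cost of reaching $H/D$ scattered sites. Its second term is the cost of transporting the description, multiplied by the penalty for limited feedback.

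For classes of large entropy, the method is optimal for each individual class.

**Theorem 3:** *Fix $p\ge1$ and $c_1,c_2>0$. Let $D$ be sufficiently small in terms of these constants, and let $n\ge D^{-4p-5}$. Suppose that $c_1\epsilon^{-p}\le H_{\mathcal F}(\epsilon)\le c_2\epsilon^{-p}$ for $D^2\le\epsilon\le16D$. Then, for $\log\log(1/D)\le r\le\log(1/D)$,*
$$\mathcal E_r(\mathcal F,D)=\sqrt n\,D^{-p}$$
*up to constants and a fixed power of $\log(1/D)$.*

## 5 Examples

Suppose that $H=D^{-p}$. Under the usual relation between entropy and estimation error [11], this corresponds to an MSE of $n^{-\nu}$ from all $n$ readings, with $\nu=1/(1+p)$. In a dense network, the worst-case optimal energy is $\sqrt n\,D^{-\gamma}$ up to logarithmic factors, where
$$\gamma=\max\{(p+1)/2,\ p+\kappa_r\}.$$

| $p$ | $\nu$ | $r=0$ | $r=1$ | $r=2$ | $r=\lceil\log\log(1/D)\rceil$ |
|---|---|---|---|---|---|
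| 1/2 | 2/3 | 1 | 3/4 | 3/4 | 3/4 |
| 3/4 | 4/7 | 5/4 | 11/12 | 7/8 | 7/8 |
| 1 | 1/2 | 3/2 | 7/6 | 15/14 | 1 |
| 2 | 1/3 | 5/2 | 13/6 | 29/14 | 2 |

Table 1: The exponent $\gamma$ for the hardest class of each entropy.

A two-step method, of the kind proposed in [1], attains the final exponent exactly when $p\le2/3$. For every $p<1$, some fixed number of backcasts attains it. For $p\ge1$, every additional backcast improves the exponent. In that range $(1+o(1))\log\log(1/D)$ backcasts are necessary and sufficient to come within logarithmic factors of $H\sqrt n$.

As a second example, take low-noise sensors with $H=\sqrt n$ and $D=n^{-1/2}\log^5n$. Up to logarithmic factors, the worst-case optimal energies for $r=0,1,2$ are $n^{5/4}$, $n^{13/12}$ and $n^{29/28}$, and they decrease to $n$. Here feedback saves a factor of $n^{1/4}$ against every one-way protocol on the hierarchy.

## 6 Conclusions

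In a dense hierarchical network, backcasting is a general technique that does not rely on smooth regions or boundaries. For the hardest classes it gives polynomial savings that one-way processing cannot match, and (2) gives the value of each backcast. The optimal method uses feedback only to reallocate bits, and activates no new sensors after the preview.

The results have three limitations. First, the lower bound on backcasts concerns the quadtree architecture and does not cover other routing schemes. Second, a particular class can be easier than the worst case. The operating point of [1], with constant noise and $D\approx n^{-1/2}$, lies outside (1), and we make no claim about it. Third, the method searches over $2^H$ fields, so it is efficient in communication but not necessarily in computation.

The appendices give the proofs. Appendices A–C prove Theorem 1, Appendices D and E prove Theorem 2, and Appendix F proves Theorem 3.

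## A Preview

We may assume $r\le\lceil\log\Lambda\rceil$, since at that value $D^{-\kappa_r}\le2$ and later sweeps can be left empty. Set
$$R=r+1,\qquad \delta=D/\Lambda,\qquad L=\lceil20\ln(H/\delta)\rceil,\qquad a=8L^2(H+L).$$
Let $m$ be the least power of four with $\delta m\ge a$. Then $L=O(\Lambda)$, $\delta m<4a$ and $m=O(\Lambda^4H/D)$. For small $D_0$ we have $m\le n$ under either condition in (1), and
$$2me^{-L}\le\delta. \tag{3}$$

Let $G$ be a set of at most $2^H$ fields that approximates $\mathcal F$ to squared distance $\delta$. Fix the true field $f$, and choose $g^*\in G$ with $\|f-g^*\|_n^2\le\delta$.

Divide the lattice into $m$ equal dyadic subsquares, and choose a uniform site in each, independently. The unsubscripted norm $\|\cdot\|$ is Euclidean. When applied to a field, it is taken over the $m$ sites.

Under low noise, let $y_v$ be the reading at site $v$, clipped to $[0,1]$.

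In the dense case, let $K$ be the least power of four with $K\ge H/\delta$. Then $mK=O(\Lambda^5(H/D)^2)$, which is at most $n$. The *patch* of $v$ is the dyadic square of $K$ sensors containing $v$, and it lies inside the subsquare of $v$. Its readings are rounded to multiples of $\sqrt\delta$ and forwarded to its clusterhead. That node computes the least-squares fit $\widetilde g\in G$ on the patch and sets $y_v=\widetilde g_v$.

In both cases $y_v$ is then rounded down to a multiple of $\sqrt\delta$ and sent to the clusterhead of its subsquare.

**Lemma 1:** *With probability at least $1-2\delta$,*
$$\|y-g^*\|^2\le C_1a,\qquad\text{and}\qquad \|g-g^*\|_n^2\le\delta+\frac2m\|g-g^*\|^2\ \text{ for all } g\in G. \tag{4}$$
*Here $C_1$ is an absolute constant. The expected energy of the preview is at most $C\Lambda^C\sqrt{nH/D}$.*

*Proof.* We first show that $\mathbb E\|y-g^*\|^2\le C\delta m$. Under low noise this follows directly from $\sigma^2\le\delta$.

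In the dense case, fix a patch $P$. Write $\|\cdot\|_P$ for the Euclidean norm on $P$, and $x'$ for its rounded readings. The least-squares property gives $\|\widetilde g-g^*\|_P^2\le2\langle x'-g^*,\widetilde g-g^*\rangle_P$. Hence
$$\|\widetilde g-g^*\|_P\le2\left(\|f-g^*\|_P+\sqrt{K\delta}+\sigma Z\right),$$
where $Z$ is the largest absolute value among at most $2^H$ standard Gaussians. We have $\mathbb EZ^2\le CH\le CK\delta$. The site is uniform in its patch and independent of the noise, and the patch is uniform in its subsquare. Squaring, dividing by $K$ and summing over subsquares proves the claim.

The variables $(y_v-g_v^*)^2$ are independent across subsquares and lie in $[0,1]$. Chernoff's bound therefore gives the first part of (4), except with probability $e^{-a/3}\le\delta$.

Next, if $\|g-g^*\|_n^2\ge\delta$, then $\|g-g^*\|^2$ is a sum of independent $[0,1]$ variables with mean $m\|g-g^*\|_n^2\ge a$. It falls below half its mean with probability at most $e^{-a/8}\le e^{-H-L}$. A union bound over $G$ gives the second part.

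Sending the values $y_v$ costs $O(\Lambda m\sqrt{n/m})$. In the dense case, activating and gathering the patches costs
$$O(\Lambda mK^{3/2})\le C\Lambda^C(H/D)^{5/2}\le C\Lambda^C\sqrt{nH/D}. \qquad\square$$

## B A Single Sweep

Let $T$ be the part of the quadtree from the root down to the $m$ subsquares, and identify its leaves with the sites. It has fewer than $2m$ squares and at most $L$ levels. Given budgets $k_s$ for $s\in T$, write $k(S)=\sum_{s\in S}k_s$. A set $S$ of squares *covers* the sites that lie in its members.

**Lemma 2:** *Fix $y\in[0,1]^m$ with $\|y-g^*\|^2\le C_1a$. Let $U$ be a set of sites known to the fusion center, with each leaf knowing whether it belongs to $U$. Let the budgets satisfy $8L^3\le k_s\le(H/D)^{C}$.*

*There is an upward sweep in which each square $s$ sends $O(\Lambda^3k_s)$ bits in expectation, after which the fusion center obtains a field $\widehat g\in G$ and a set $S$ of disjoint squares. It always holds that $k(S)\le A:=C_3La$, where $C_3$ is an absolute constant. With probability at least $1-5\delta$,*
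$$\sum_{v\in U\text{ not covered by }S}(y_v-\widehat g_v)^2\le Ca. \tag{5}$$

*Proof.* In this proof, all vectors on the sites are set to zero outside $U$. The sweep carries two independent linear sketches of $y$. The first selects $\widehat g$, and the second locates its errors. We use the standard bounds
$$\mathbb P(\chi<1-t)\le e^{-kt^2/4},\qquad \mathbb P(\chi>1+t)\le e^{-kt^2/8}\qquad(0<t\le1), \tag{6}$$
where $k\chi$ is chi-square with $k$ degrees of freedom.

*Selecting the field.* Each square $s$ concatenates its inputs and multiplies them by an independent matrix with $k_s$ rows and independent $\mathcal N(0,1/k_s)$ entries. The input of leaf $v$ is $y_v$. Let $\Phi y$ be the output of the root. As explained at the end of the proof, the fusion center receives $\Phi y$ with a rounding error of norm at most one, except with probability $\delta$. It chooses the $\widehat g\in G$ for which $\Phi\widehat g$ is nearest to the received vector.

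For a fixed input $w$, the matrix at $s$ multiplies the squared norm of its input by a normalized chi-square variable $\chi_s$ with $k_s$ degrees of freedom. (If that input is zero, define $\chi_s$ using a fixed unit vector.) Exposing the matrices from the leaves upward, rotation invariance shows that the $\chi_s$ are independent. Thus
$$\|\Phi w\|^2=\sum_vw_v^2\prod_{s\ni v}\chi_s. \tag{7}$$

Take $w=y-g^*$. By (3) and (6), all $\chi_s\le1+1/L$, except with probability $\delta$. In that case $\|\Phi(y-g^*)\|^2\le eC_1a$.

Now take $w=y-g$ for a fixed $g\in G$, and let $B_g=\{s:\chi_s<1-1/L\}$. By independence, (3) and (6),
$$\mathbb E\exp\!\left(\frac{k(B_g)}{8L^2}\right)\le\prod_s\left(1+e^{-k_s/(8L^2)}\right)\le e^{\delta}\le2 .$$
Hence $\mathbb P(k(B_g)>a)\le2e^{-H-L}$. Except with probability $\delta$, we have $k(B_g)\le a$ for all $g\in G$.

Condition on a first sketch for which these events hold. Put $w=y-\widehat g$ and $B=B_{\widehat g}$, and let $w'$ be $w$ with the sites covered by $B$ set to zero. For a site not covered by $B$, the product in (7) is at least $(1-1/L)^L\ge1/4$. Therefore
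$$k(B)\le a,\qquad \|w'\|^2\le4\|\Phi w\|^2\le4\left(\|\Phi(y-g^*)\|+2\right)^2\le C_2a. \tag{8}$$

*Locating the errors.* The fusion center does not know $B$. To find a substitute, we use a hierarchical version of the hashing used in heavy-hitter sketches [12].

Give each square $s$ a set of $k_s$ *pools*, and put each site in the first pool of its leaf. Merge each pool of a non-root square into a uniformly random pool of its parent, independently. The root pools then partition the sites.

Give each site an independent vector $\gamma_v$ with $128L$ independent $\mathcal N(0,1/(128L))$ entries. Each pool carries the sum of $y_v\gamma_v$ over its sites. Repeat the whole construction independently $8L$ times.

By linearity, the fusion center can compute $\sum w_v\gamma_v$ for each root pool, up to a rounding error of norm at most $1/10$. It *flags* the pool if the computed norm exceeds $2$. A site of $U$ is *suspect* if its root pool is flagged in at least half of the repetitions.

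Call $\sum w_v^2$ the *mass* of a pool. By (6), every exact squared norm lies between $1/2$ and $3/2$ times the corresponding mass, except with probability $16Lme^{-4L}\le\delta$. Flagged pools then have mass greater than $2$, and unflagged pools have mass at most $9$.

In each repetition, at most $k(B)\le a$ root pools contain a site covered by $B$. The other root pools have total mass at most $C_2a$. The unflagged pools therefore have total mass at most $(C_2+9)a$. Averaging over the repetitions gives
$$\sum_{v\text{ not suspect}}w_v^2\le2(C_2+9)a. \tag{9}$$

It remains to show that the suspects have a cheap cover. Define
$$\omega(s)=\sum_{b\in B,\ b\subseteq s}k_b+\sum_{u\in s}(w_u')^2,$$
and call $s$ *crowded* if $\omega(s)>k_s/(4L)$. Every member of $B$ is crowded. Let $S^*$ be the set of maximal crowded squares. They are disjoint, so (8) gives
$$k(S^*)\le4L\,\omega(\text{root})\le4(1+C_2)La=:A.$$

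Let $v$ be a site not covered by $S^*$. Then no square containing $v$ is crowded, and in particular none belongs to $B$. In one repetition, let $X$ be the sum of two quantities:

- the number of pools of squares in $B$ that end in the root pool of $v$;
- the sum of $(w_u')^2$ over the sites $u\ne v$ in that root pool.

Two pools from disjoint squares first merge at a given common ancestor $s$ with probability at most $1/k_s$. Hence
$$\mathbb EX\le\sum_{s\ni v}\frac{\omega(s)}{k_s}\le\frac14 .$$
If $X<1$, the root pool of $v$ contains no site covered by $B$. Its mass is then less than $2$, because $w_v^2\le1$, so it is not flagged.

By the inequalities of Markov and Hoeffding, $X\ge1$ occurs in at least half of the $8L$ repetitions with probability at most $e^{-L}$. A union bound shows that $S^*$ covers all suspects, except with probability $\delta$.

The fusion center takes $S$ to be a cover of the suspects that minimizes $k(S)$. Such a cover consists of disjoint squares. If the minimum exceeds $A$, it takes $S=\emptyset$ instead. On the five events above this does not happen, and (9) gives (5).

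*Finite precision.* Let $N$ be the total number of reals sent in the sweep, and round each to a multiple of $\delta/(10N)$. In the second sketch rounding errors are only added, so each root pool has error at most $1/10$.

In the first sketch, each error is multiplied by matrices that are independent of it and preserve its expected squared norm. The total error at the root thus has expected norm at most $\delta$, and exceeds one with probability at most $\delta$.

Every transmitted number has second moment $O(m)$, so it takes $O(\log(mN/\delta))=O(\Lambda)$ bits in expectation. This holds for every $y\in[0,1]^m$. Square $s$ sends $O(L^2k_s)$ numbers. $\square$

## C Refinement

The budgets are chosen by iterative reweighting in the style of Clarkson [13]. Here there is one set of weights for each scale, and the multiplier depends on the scale of the failure.

Measure the side $\ell_s$ of a square $s\in T$ in subsquares, so that $\ell_s\in\{1,2,4,\dots,\sqrt m\}$. A bit on the link above $s$ costs $\ell_s\sqrt{n/m}$, and $\sum_{s\in T}\ell_s\le2m$. Put
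$$\lambda=\sqrt{2m}\;\delta^{-\kappa_r}.$$

Initially $U_1$ is the set of all sites, and $W_1(b)=1$ for all $b\in T$. Let $W_i^\ell(s)$ be the sum of $W_i(b)$ over the squares $b\subseteq s$ of side $\ell$. In sweep $i=1,\dots,R$, apply Lemma 2 to $U_i$ with fresh randomness and budgets
$$k_s=\left\lceil8L^3+\frac{RA\lambda}{\ell_s}\sum_{\ell\le\ell_s}\frac{\ell^2}{m}W_i^\ell(s)\right\rceil, \tag{10}$$
where $\ell$ runs over powers of two.

Let $\widehat g_i$ and $S_i$ be the results. Then $U_{i+1}$ consists of the sites of $U_i$ covered by $S_i$. Each other site $v$ of $U_i$ receives the value $\bar y_v=(\widehat g_i)_v$. The new weights are
$$W_{i+1}(b)=\begin{cases}W_i(b)\,\lambda/\ell_s&\text{if } b\subseteq s\in S_i,\\ W_i(b)&\text{if no member of } S_i \text{ contains } b.\end{cases}$$

For $i<R$, the backcast tells each square which members of $S_i$ intersect it. This suffices for each square to evaluate (10), and for each leaf to decide whether it belongs to $U_{i+1}$.

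*The total weights stay bounded.* Since $k(S_i)\le A$, equation (10) gives, for each $\ell$,
$$\sum_{s\in S_i,\ \ell_s\ge\ell}\frac{\lambda}{\ell_s}W_i^\ell(s)\le\frac{m}{R\,\ell^2}.$$
The left side is the total new weight of the squares of side $\ell$ whose weights change. The initial total at that scale is $m/\ell^2$. Consequently
$$W_i^\ell(\text{root})\le 2m/\ell^2\qquad\text{for all }\ell\text{ and all } i\le R+1. \tag{11}$$

*Few sites survive.* Let $v\in U_{R+1}$. Each $S_i$ has a square containing $v$. Sort the sides of these squares as $\ell_{(1)}\ge\dots\ge\ell_{(R)}$, regardless of the order in which they occurred. Put
$$P_0=1,\qquad P_j=\prod_{i\le j}\frac{\lambda}{\ell_{(i)}}.$$
Every multiplier is at least one. Hence the square of side $\ell_{(j)}$ containing $v$ has final weight at least $P_j$. By (11),
$$P_j\le\frac{2m}{\ell_{(j)}^2}=\frac{2m}{\lambda^2}\left(\frac{P_j}{P_{j-1}}\right)^2 .$$
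Equivalently, $P_j\ge\theta P_{j-1}^2$, where $\theta=\lambda^2/(2m)=\delta^{-1/(2^R-1)}$. By induction,
$$P_R\ge\theta^{2^R-1}=1/\delta .$$
Every surviving leaf thus has weight at least $1/\delta$. Taking $\ell=1$ in (11) gives $|U_{R+1}|\le2\delta m<8a$.

*Accuracy.* Put $\bar y_v=0$ on $U_{R+1}$. Except with probability $(2+5R)\delta$, both (4) and all $R$ instances of (5) hold. Then $\|\bar y-y\|^2\le CRa$, and so $\|\bar y-g^*\|^2\le CRa$.

The fusion center outputs the $\widehat f\in G$ nearest to $\bar y$ on the sites. Thus $\|\widehat f-g^*\|\le2\|\bar y-g^*\|$, and (4) gives $\|\widehat f-f\|_n^2\le CR\delta$. The loss never exceeds one, so
$$\mathbb E\|\widehat f-f\|_n^2\le CR\delta\le \frac{C(\log\Lambda+2)}{\Lambda}\,D\le D$$
when $D_0$ is small.

*Energy.* For each $\ell$, the sum of $\ell^2W_i^\ell(s)/m$ over one level of $T$ is at most $2$, by (11). Hence, in every sweep,
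$$\sum_{s\in T}\ell_sk_s\le2m(8L^3+1)+2L^2RA\lambda .$$
In particular, the budgets are polynomial in $H/D$, as Lemma 2 requires.

In a backcast, the link above $s$ carries the names of the members of $S_i$ inside $s$, or of at most one member containing $s$. Since $|S_i|\le A$, the number of names weighted by $\ell_s$ is at most $2m+2A\sqrt m$. Each name takes $O(L)$ bits.

We have $A=O(\Lambda^4H)$. Adding the cost from Lemma 1, the total expected energy is at most
$$C\Lambda^C\sqrt{n/m}\,(m+H\lambda)\le C\Lambda^C\,\Psi_r .$$
This proves Theorem 1. $\square$

## D The Cost of Reaching the Sites

The class in Theorem 2 is a union $\mathcal F_1\cup\mathcal F_2$. Each part has at most $2^{H-1}$ members and accounts for one term of $\Psi_r$. Neither depends on $r$ or $\sigma$.

Fix a protocol with MSE at most $D$ and expected energy at most $\mathcal E$ on this class. Put $R=r+1$. Below, "the randomness" means the protocol's random numbers together with all the noise variables $z_i$. Let $q=4^d$ be the largest power of four with
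$$q\le\frac1{128D}. \tag{12}$$
For small $D_0$ we have $d\ge1$.

Let $h_1$ be the largest power of four with $2(q+1)^{h_1}\le2^{H-1}$. Then $cH/\log(1/D)\le h_1\le H$. Divide the lattice into $h_1q\le n$ equal dyadic blocks, arranged in $h_1$ groups of $q$. A field in $\mathcal F_1$ has a constant background of $0$ or $1$, with at most one block in each group flipped to the other value.

Choose the background uniformly. Independently in each group, flip no block with probability $1/2$, and otherwise flip a uniform block. Let $\pi_i$ be the probability that the link above block $i$ ever carries a bit, in either direction.

Fix $i$, and condition on the randomness and on the positions of the flips in the other groups. Let $f^0$ and $f^1$ be the fields with backgrounds $0$ and $1$ and no flip in the group of $i$. Each has conditional probability $1/4$. Hence, with probability at least $1-4\pi_i$ over the conditioning, the link is silent under both.

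In that case let $f'$ be $f^0$ with block $i$ flipped. By induction over the sweeps, the link is also silent under $f'$: the inside of the block behaves as under $f^1$, and the outside behaves as under $f^0$. The outputs for $f^0$ and $f'$ therefore coincide. Their mean squared errors on block $i$ add up to at least $1/2$.

Both fields have conditional probability at least $1/(4q)$. The expected mean squared error on block $i$ is thus at least $(1-4\pi_i)/(8q)$. Averaging over $i$ and using (12), the mean of the $\pi_i$ is at least $1/5$. Each of these links costs $\sqrt{n/(h_1q)}$ per bit, so
$$\mathcal E\ge\frac15\sqrt{nh_1q}\ge c\sqrt{\frac{nH}{D\log(1/D)}}. \tag{13}$$

## E The Cost of Limited Feedback

The fields in $\mathcal F_2$ hide fresh information in one small square of a pseudorandom texture. The texture follows the recursive construction of Impagliazzo, Nisan and Wigderson [14]. The argument then advances one sweep at a time, as in lower bounds for pointer chasing [15].

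**Lemma 3:** *For all positive integers $k$ and $w$, there is a map $\Gamma:\{0,1\}^{k+2w+2}\to(\{0,1\}^k)^4$ with the following property. For a uniform input, the probability that the output lies in any product set $A_1\times\dots\times A_4$ differs from the uniform measure of that set by at most $2^{-w}$.*

*Proof.* Choose all values of $\Gamma$ independently and uniformly. By Hoeffding's inequality, a given product set violates the claim with probability at most $2\exp(-8\cdot2^k)$. There are at most $2^{4\cdot2^k}$ product sets, so the union bound is less than one. $\square$

*The fields.* Let $h\ge16$ be a power of four, chosen below, and put $w=h+d$. Each square at depth $t\le d$ will have a *key* of $h+(d-t)(2w+2)$ bits. A square at depth $d$ is divided into $h$ equal blocks, and the field on those blocks displays the bits of its key. For each $t<d$, fix a map from Lemma 3 that turns a key at depth $t$ into four keys at depth $t+1$.

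Choose a uniform path $p_0\supset p_1\supset\dots\supset p_d$ from the root to depth $d$. For $0\le t\le d$, define a distribution $\mathbb P_t$ as follows. The root and all children of $p_0,\dots,p_{t-1}$ receive independent uniform keys. Every other square of depth at most $d$ derives its key from its parent through the fixed map.

Two properties will be used:

1. Under $\mathbb P_t$, given $p_t$, the rest of the path is uniform and independent of the field.
2. Passing from $\mathbb P_t$ to $\mathbb P_{t+1}$ replaces the keys of the four children of $p_t$, previously the image of one independent uniform key, by four independent uniform keys. The field outside $p_t$ is unchanged.

Let $\mathcal F_2$ contain all fields that can occur under $\mathbb P_0,\dots,\mathbb P_d$. Such a field is determined by $t$, the path and at most $4d+1$ keys. Hence $\log|\mathcal F_2|\le C_4d^3h$ for an absolute constant $C_4\ge1$.

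Take $h$ to be the largest power of four with $C_4d^3h\le H-1$. The hypotheses of Theorem 2 give $h\ge16$, $h\ge cH/\log^3(1/D)$ and $4^dh\le n$.

*The events.* Put
$$u=\frac d{2^R-1},\qquad t_j=\lfloor(2^j-1)u\rfloor\quad(0\le j\le R),\qquad \beta=\frac h{4\log(8R+1)}.$$
Then $0=t_0\le\dots\le t_R=d$ and $t_j-2t_{j-1}\ge u-1$.

The *record* of $p_t$ after $j$ sweeps is the list of messages that its four children have sent it in the first $j$ upward sweeps. Let $X_{t,j}$ be the total length of this record. Label each bit by its value, its link and its sweep. This shows that the number of records of length at most $\beta$ is at most $(8R+1)^\beta=2^{h/4}$.

Define
$$Q_j=\{X_{t,j}\le\beta\ \text{ for all } t_j\le t\le d\}.$$
The event $Q_0$ is certain. We show that a cheap protocol makes $Q_j$ likely under $\mathbb P_{t_j}$ for every $j$.

*Step 1: the budget is spread thinly.* Work under $\mathbb P_{t_{j-1}}$, and let $t\ge t_j$. Given the execution and $p_{t_{j-1}}$, the square $p_t$ is uniform among $4^{t-t_{j-1}}$ squares, by property 1. Each bit sent to one of them by a child costs $\sqrt n\,2^{-t-1}$. Therefore
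$$\mathbb EX_{t,j}\le\frac{2\mathcal E}{\sqrt n}\,2^{2t_{j-1}-t}.$$
Markov's inequality and a sum over $t\ge t_j$ give
$$\mathbb P_{t_{j-1}}(Q_j^{\,c})\le\eta:=\frac{8\mathcal E}{\beta\sqrt n\,2^u}. \tag{14}$$

*Step 2: fresh keys go unnoticed.* We claim that, for $t_{j-1}\le t<t_j$,
$$\left|\mathbb P_{t+1}(Q_{j-1}\cap Q_j)-\mathbb P_t(Q_{j-1}\cap Q_j)\right|\le2^{h/4-w}. \tag{15}$$

Condition on the path, the randomness and the field outside $p_t$. Under either distribution, the execution is now the same function of the keys of the four children of $p_t$.

On $Q_{j-1}$, the record $\tau$ of $p_t$ after $j-1$ sweeps has length at most $\beta$. Fix such a $\tau$. It determines everything that happens outside the four child subtrees before upward sweep $j$ begins. This includes all messages backcast to those children, however long they are.

The record equals $\tau$ exactly when each child subtree, given those backcasts, replies as $\tau$ prescribes. This is a separate condition on each of the four keys, so it defines a product set.

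On this product set, the variables $X_{t',j-1}$ with $t'\le t$ are constant. For $t'>t$, both $X_{t',j-1}$ and $X_{t',j}$ depend only on the key of $p_{t+1}$, because nothing enters a subtree during an upward sweep. The event $Q_j$ involves only depths $t'\ge t_j>t$. Hence intersecting the product set with $Q_{j-1}\cap Q_j$ gives another product set.

Thus $Q_{j-1}\cap Q_j$ is a disjoint union of at most $2^{h/4}$ product sets. Property 2 and Lemma 3 give (15).

Combining (14) and (15),
$$\mathbb P_{t_j}(Q_j)\ge\mathbb P_{t_{j-1}}(Q_{j-1})-\eta-(t_j-t_{j-1})\,2^{h/4-w}.$$
Sum over $j$. Since $d\,2^{h/4-w}\le2^{-3h/4}\le1/8$,
$$\mathbb P_d(Q_R)\ge\frac78-R\eta. \tag{16}$$

*Step 3: the last key is not delivered.* Under $\mathbb P_d$, condition on the path, the randomness and the field outside $p_d$. The $h$-bit key of $p_d$ is still uniform. The output is a function of the final record of $p_d$, so on $Q_R$ it takes at most $2^{h/4}$ values.

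Suppose an output has mean squared error at most $1/32$ on $p_d$. Rounding its $h$ block averages to bits then recovers the key with at most $h/8$ mistakes. A Hamming ball of radius $h/8$ has at most $2^{0.55h}$ members. The probability that $Q_R$ holds and the error on $p_d$ is at most $1/32$ is therefore at most
$$2^{h/4+0.55h-h}=2^{-h/5}<\frac14 .$$

If $R\eta\le1/8$, then (16) shows that the error on $p_d$ exceeds $1/32$ with probability at least $1/2$. By (12), the MSE under $\mathbb P_d$ is then at least $4^{-d}/64\ge2D$, a contradiction. Hence $R\eta>1/8$.

Since $2^u=q^{\kappa_r}\ge(512D)^{-\kappa_r}$ and $\kappa_r\le1/2$, we obtain
$$\mathcal E\ge\frac{\beta\sqrt n\,2^u}{64R}\ge\frac{c\,\sqrt n\,H\,D^{-\kappa_r}}{R\,\log(8R+1)\,\log^3(1/D)}. \tag{17}$$
For $r\le\Lambda$, the bounds (13) and (17) prove Theorem 2. $\square$

## F Classes of Large Entropy

For the upper bound in Theorem 3, take $H=c_2\left(D/\log^2(1/D)\right)^{-p}$. For small $D$ we have $D/\Lambda\ge D/\log^2(1/D)\ge D^2$, so $H_{\mathcal F}(D/\Lambda)\le H$. Also $n\ge D^{-4p-5}\ge(H/D)^4$.

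Since $p\ge1$, we have $H\ge1/D$, and hence $\sqrt{H/D}\le H$. Since $r\ge\log\log(1/D)$, we have $D^{-\kappa_r}\le2$. Thus $\Psi_r\le3H\sqrt n$, and Theorem 1 gives the bound.

The lower bound is the usual counting argument. Take a maximal set of fields in $\mathcal F$ whose pairwise squared distances exceed $16D$. It has $M\ge2^{H_{\mathcal F}(16D)}$ members.

Consider a protocol with MSE at most $D$ and expected energy at most $\mathcal E$. For each of these fields, two applications of Markov's inequality show that, with probability at least $1/2$, the error is at most $4D$ and the fusion center receives at most $4\mathcal E/\sqrt n$ bits. For some value of the randomness, this holds for at least $M/2$ of the fields.

No output is within squared distance $4D$ of two of these fields, so the messages received for them are distinct. Labelling each bit by its value and its sweep gives $M/2\le(2R+1)^{4\mathcal E/\sqrt n}$. Therefore
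$$\mathcal E\ge\frac{\sqrt n\,\left(c_1(16D)^{-p}-1\right)}{4\log(2r+3)},$$
which completes the proof. $\square$
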